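# Closed-form Estimators for High-dimensional Count Regression: The Tail of the Response Fixes the Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many passes over the data are needed to estimate a canonical generalized linear model (GLM) for counts. The covariates are sub-Gaussian with unknown law, and the linear predictor is bounded. Let $\nu$ be the base distribution of the response, and suppose it is unimodal. In the statistical query model, with dimension a small power of the sample size, we prove that $R$ passes give a polynomial rate of convergence if and only if $\log(1/\nu(j))=O(j^R)$. Under this tail condition, and for sparse covariate covariance, $R+1$ closed-form steps attain the rate $\sqrt{k\log p/n}$ of the regularized MLE for $k$-sparse parameters with $p\ge n$. For Poisson regression, two passes attain this rate, while one pass of statistical queries gives no polynomial rate. When $p/n\to0$, two least-squares fits give an efficient Poisson estimator without any sparsity assumption. Finally, four closed-form steps suffice for sparse Poisson regression even if the linear predictor is unbounded.

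## 1 Introduction

We consider GLMs for count responses, where the number of covariates $p$ may far exceed the sample size $n$. The main examples are Poisson and logistic regression. For sparse parameters, the $\ell_1$-regularized maximum likelihood estimator (MLE) has sharp error bounds [3, 4], but it must be computed iteratively. Even for small $p$, the standard method is iteratively reweighted least squares (IRLS) [5]. Each IRLS step doubles the number of correct digits, so its usual analysis needs about $\log\log n$ steps to reach statistical accuracy. A fixed number of steps is enough once a start with a polynomial rate is available [6]. The difficulty is to obtain such a start.

Yang, Lozano and Ravikumar [1] asked whether high-dimensional GLMs have *closed-form* estimators with the rates of the regularized MLE, as linear models do [2]. They proposed to transform the responses, regress them using a thresholded covariance matrix, and soft-threshold the result.

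Their guarantee does not hold as stated. In their logistic model, with $p=1$ and $x$ uniform on $\{\pm1\}$, the estimator converges to $\frac12\log\frac{2-\epsilon}{\epsilon}\cdot\tanh\theta^*$ rather than $\theta^*$. The factors $L_i$ in their inequality (14) depend on the responses, so the sum there is not centered.

Other non-iterative methods need further structure. For Gaussian designs, least squares recovers the parameter up to scale [7], and approximate versions hold for certain other designs [8]. For responses with a smooth density, integration by parts gives estimating equations that are linear in the parameter [9, 10]. Polynomial approximation of the likelihood needs only one pass, but degree $K$ requires about $p^K$ statistics [11]. On the negative side, Dagan and Feldman [12] prove one-round lower bounds for learning linear models from statistical queries [13], and ask what a few more rounds can achieve.

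In this paper we address the following question: *"For which count GLMs does a fixed number of passes suffice, and what is that number?"* Under the conditions in the abstract, the answer depends only on the tail of the base distribution $\nu$:

$$R\text{ passes give a polynomial rate}\iff \nu(j)\ge e^{-aj^R}\ \text{ for some }a\text{ and all }j\ge1.$$

The reason is that a response with about $K$ observable values lets one pass multiply the number of correct digits by about $K$. No statistical query procedure does better. Thus the canonical negative binomial model needs one pass, Poisson regression needs two, and logistic regression cannot be solved with any fixed number. Every positive integer occurs for some family. To our knowledge, neither this characterization nor a fixed-step estimator with the MLE's rate for high-dimensional Poisson regression under general sub-Gaussian designs was known.

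Our estimators keep the formula of [1] and change the transformation. Unbiased estimation of an approximating polynomial is a standard device in functional estimation [14, 15], and response-dependent regression weights go back to Berkson [16]. The lower bound combines hidden directions [17] with a chain that reveals one direction per round, as in parallel optimization [18]. Its new ingredient is a change of design that absorbs a shift of the linear predictor and keeps the GLM exactly well specified.

## 2 Setup

Let $\nu$ be a probability distribution on $\{0,1,2,\dots\}$ with $\nu(0),\nu(1)>0$. Put $Z(s)=\sum_j\nu(j)s^j$ and $A(\eta)=\log Z(e^\eta)$. We observe $n$ i.i.d. pairs $(x,y)$, where $y$ given $x\in\mathbb R^p$ has law

$$P_\eta(j)=\nu(j)\exp\{j\eta-A(\eta)\},\qquad \eta=\langle\theta^*,x\rangle. \tag{1}$$

We fix $B>0$ such that $Z(e^{B'})<\infty$ for some $B'>B$. For $\gamma\ge1$, the tail condition is

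$$(\mathrm T_\gamma)\qquad \nu(j)\ge\exp(-aj^\gamma)\quad\text{for some }a<\infty\text{ and all }j\ge1.$$

**Examples.** The negative binomial family satisfies $(\mathrm T_1)$. The Poisson family, $\nu(j)=e^{-1}/j!$, satisfies $(\mathrm T_\gamma)$ exactly when $\gamma>1$. The Bernoulli and binomial families satisfy none of these conditions.

**High-dimensional Estimation.** For a sparsity level $k\ge1$, write

$$p'=\max\{n,p\},\qquad L=\log p',\qquad N=n/(kL).$$

The benchmark $\ell_2$ rate of the regularized MLE is $N^{-1/2}$.

**Estimators: Passes over the Data.** A *pass* computes averages of functions of $(x,y)$ that are chosen using only the results of earlier passes. For lower bounds we use the statistical query formalization [13]. An *$R$-pass query procedure* submits $R$ successive lists of functions $f(x,y)\in[-1,1]$. For each function it receives an arbitrary number within $n^{-1/2}$ of $\mathbb Ef$. It may use randomness and unlimited computation, and it must succeed for all admissible answers.

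## 3 Closed-form Estimators for Count GLMs

Until Section 3.3, assume $\nu(j)>0$ for all $j$. Let $S_\lambda$ be entrywise soft-thresholding, $T_\vartheta$ entrywise hard-thresholding, and $\Pi$ the projection onto $[-B,B]$.

Split the sample into a fixed number of batches of equal size $n_0$. For a batch with design matrix $X$ and transformed responses $\tilde y$, the formula of [1] is

$$\mathrm{Elem}(\tilde y;\sigma)=S_\lambda\Big(\Big[T_\vartheta\Big(\frac{X^\top X}{n_0}\Big)\Big]^{-1}\frac{X^\top\tilde y}{n_0}\Big),\qquad \vartheta=C_1\sqrt{\tfrac Ln},\quad\lambda=C_2\,\sigma\sqrt{\tfrac Ln}. \tag{2}$$

Here $C_1,C_2$ are sufficiently large constants. Every use of (2) takes a fresh batch.

To a polynomial $\pi(s)=\sum_{j\le K}\pi_js^j$ we associate the function $\pi^\sharp(y)=\mathbf 1\{y\le K\}\,\pi_y/\nu(y)$. By (1),

$$\mathbb E_\eta\,\pi^\sharp(y)=\pi(e^\eta)/Z(e^\eta). \tag{3}$$

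Let $D(\eta,t)=\int_0^1A''(t+r(\eta-t))\,dr$ be the secant slope of $A'$. For $|t|\le B$, define three functions of the form $\pi^\sharp$, each with $\pi$ of degree $K$:

- $G_K(y)$, where $\pi$ is the truncated Chebyshev series of $Z(s)\log s$ on $[e^{-B},e^B]$;
- $g_K(y,t)$, where $\pi$ is the Taylor polynomial of $Z(s)\log s$ at $e^t$;
- $b_K(y,t)$, where $\pi$ is the Taylor polynomial of $Z(s)D(\log s,t)$ at $e^t$.

**Lemma 1.** *There are $C_0\ge2$ and $c_0>0$, depending only on $\nu$ and $B$, with the following property. For $K\ge1$ and $|\eta|,|t|\le B$, all three functions are bounded in absolute value by $\sigma_K:=C_0^K/\min_{j\le K}\nu(j)$, and*

$$|\mathbb E_\eta G_K-\eta|\le C_0e^{-c_0K},$$

$$|\mathbb E_\eta g_K-\eta|\le(C_0|\eta-t|)^{K+1},\qquad |\mathbb E_\eta b_K-D(\eta,t)|\le(C_0|\eta-t|)^{K+1}.$$

Let $K_N=\max\{K:\sigma_K\le N^{1/4}\}$. With $K=K_N$, our estimators are

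$$\hat\theta_1=\mathrm{Elem}\big(G_K(y);\sigma_K\big),\qquad\hat\theta_r=\mathrm{Elem}\big(g_K(y,\Pi\langle\hat\theta_{r-1},x\rangle);\sigma_K\big),\quad 2\le r\le R. \tag{4}$$

The final estimate $\hat\theta_{R+1}$ uses the second formula with a constant degree $K'$ in place of $K$.

### 3.1 Insights Behind the Construction

**(Transforming the response)** By (3), the first $K+1$ values of the response give an unbiased estimate of $\pi(e^\eta)/Z(e^\eta)$ for any polynomial $\pi$ of degree $K$. An error $\delta$ in the current estimate therefore leaves a bias of roughly $\delta^{K+1}$. The price is noise of size $\sigma_K$. Under $(\mathrm T_R)$ we can afford $K\asymp(\log N)^{1/R}$, so $R$ passes give about $K^R\asymp\log N$ correct digits.

**(Estimating the secant)** IRLS approximates $A'(\eta)-A'(t)$ by $A''(t)(\eta-t)$. With the secant slope $D(\eta,t)$ in place of $A''(t)$ this would be exact. The slope is unknown, but $b_K(y,t)$ estimates it almost without bias. The noise of this estimate is multiplied by the small factor $\eta-t$, so it need not cost any efficiency.

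This gives two further estimators. Let $J=\lceil(\log N)^{2/5}\rceil$, $t=\Pi\langle\hat\theta_1,x\rangle$ and $b=b_J(y,t)$.

*Without sparsity,* set $N=n/p$. Let $\hat\theta_1$ be ordinary least squares of $G_{K_N}(y)$ on $x$, using the first $\lceil n/\log N\rceil$ observations. On the remaining observations compute

$$\hat\theta_{\rm LS}=\Big(\sum_ib_ix_ix_i^\top\Big)^{-1}\sum_ix_i\big\{b_it_i+y_i-A'(t_i)\big\}. \tag{5}$$

This is one IRLS step with the weights $b_i$, which may be negative.

*With sparsity,* take $\hat\theta_1$ from (4) and $\bar\theta=\mathrm{Elem}(g_J(y,t);\sigma_J)$. For a large constant $C_3$, set

$$\hat\theta_{\rm two}=\mathrm{Elem}\Big(\langle\bar\theta,x\rangle+\frac{\min\{y,\sqrt{n/L}\}-A'(t)-b\,(\langle\bar\theta,x\rangle-t)}{A''(t)};\,C_3\Big). \tag{6}$$

The response in (6) is affine in $\bar\theta$. All the averages needed for $\bar\theta$ and $\hat\theta_{\rm two}$ can therefore be formed as soon as $\hat\theta_1$ is known, so (6) takes two passes.

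### 3.2 Statistical Guarantees

We use the following conditions. Here $\kappa\ge1$, and $|||\cdot|||_\infty$ is the maximum absolute row sum.

**(C1)** $\|\theta^*\|_0\le k$ and $\|\theta^*\|_2\le\kappa$.

**(C2)** $\|\langle v,x\rangle\|_{L^r}\le\kappa\sqrt r\,\|v\|_2$ for all $v$ and all $r\ge2$, and $\Sigma:=\mathbb Exx^\top\succeq I/\kappa$.

**(C3)** $|||\Sigma^{-1}|||_\infty\le\kappa$, and $\max_i\sum_j|\Sigma_{ij}|^q\le\kappa$ for some $q\in[0,1)$, with $0^0=0$. If $q>0$, we also require $\|\theta^*\|_1\le\kappa$.

**(C4)** $|\langle\theta^*,x\rangle|\le B$ almost surely.

The covariance condition in (C3) is that of [1], whose bounds also depend on $\|\theta^*\|_1$. The integer $R\ge1$ and the exponent $\zeta\in(0,1]$ below are fixed. Constants $c,C>0$ may depend on $\nu,B,\kappa,q,R,\zeta$ and on nothing else.

**Theorem 1.** *Assume (C1)–(C4) and $N\ge C$. With probability at least $1-Cp'^{-2}$, the following hold.*

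*(A) The estimator (4) satisfies $\|\hat\theta_R-\theta^*\|_2\le\exp(-cK_N^R)+N^{-1/5}$.*

*(B) If $(\mathrm T_R)$ holds and $K'$ is a suitable constant, then*

$$\|\hat\theta_{R+1}-\theta^*\|_2\le C\sqrt{k\log p'/n}.$$

*(C) If in addition $k\log p'\le n^{1-\zeta}$, then*

$$\|\hat\theta_{R+1}-\theta^*\|_\infty\le C\sqrt{\log p'/n},\qquad\|\hat\theta_{R+1}-\theta^*\|_1\le Ck\sqrt{\log p'/n}.$$

*In this case $\hat\theta_{R+1}$ has no false positives, and it selects every $j$ with $|\theta^*_j|>C\sqrt{\log p'/n}$.*

For tails like the Poisson tail, the secant weights save one pass.

**Theorem 2.** *Assume $(\mathrm T_{3/2})$.*

*(A) Assume (C2), (C4) and $p/n\to0$. With $\mathcal I=\mathbb E[A''(\eta)xx^\top]$,*

$$\hat\theta_{\rm LS}-\theta^*=\mathcal I^{-1}\frac1n\sum_{i=1}^nx_i\{y_i-A'(\eta_i)\}+o_P\big(\sqrt{p/n}\big)\quad\text{in }\ell_2.$$

*In particular, for a fixed model, $\sqrt n(\hat\theta_{\rm LS}-\theta^*)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

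*(B) Assume (C1)–(C4) and $N\ge C$. Then $\|\hat\theta_{\rm two}-\theta^*\|_2\le C\sqrt{k\log p'/n}$ with probability at least $1-Cp'^{-2}$.*

**Remark 1.** The tuning uses $k$ and the constants in the conditions, but not the law of $x$. The constants are not optimized, and we make no claim about performance at moderate sample sizes.

### 3.3 A Matching Lower Bound

Here $\nu$ may have finite support.

**Theorem 3.** *Let $n\ge C$ and $n^\zeta\le k\le p$. Let $K\ge1$ be an integer with $P_B(y>K)\le1/n$. Consider any $R$-pass query procedure that makes at most $\exp(k^{1/4})$ queries. Then there are a model (1) and admissible answers for which*

$$\|\hat\theta-\theta^*\|_2\ge\exp(-CK^R)$$

*with probability at least $0.9$. The model satisfies (C1)–(C4) with $\Sigma=I$, $q=0$ and an absolute constant $\kappa$.*

**Remark 2.** Theorem 3 concerns procedures that use averages only through their closeness to expectations. Some such restriction is needed, because enough exact averages can encode the whole sample. The theorem does not cover arbitrary computations on individual observations.

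## 4 Key Corollaries

**Corollary 1.** *Let $\nu$ be unimodal. Let $k=p=\lceil n^\zeta\rceil$ with $0<\zeta\le1/4$, and let $\kappa$ be at least the constant of Theorem 3. For every integer $R\ge1$, the following are equivalent.*

1. *For some $c>0$ and all large $n$, an $R$-pass query procedure with at most $\exp(p^{1/4})$ queries has $\ell_2$ error at most $n^{-c}$, with probability at least $2/3$, in every model satisfying (C1), (C2) and (C4).*
2. *Condition $(\mathrm T_R)$ holds.*

*The equivalence remains true if statement 1 is restricted to $\Sigma=I$.*

The statements about query procedures below refer to this setting.

**Poisson regression models.** Both $K_N$, for $N$ a power of $n$, and the least $K$ in Theorem 3 have order $\log n/\log\log n$. By Theorem 3 and the bound (12) in Appendix G, the best error of a one-pass query procedure is

$$\exp\{-\Theta(\log n/\log\log n)\}.$$

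This is slower than every power of $n$. By Theorem 2, a second pass reaches the rate of the regularized MLE, and reaches efficiency when $p/n\to0$.

**Other count models.** The canonical negative binomial model has a polynomial rate after one pass, and Theorem 2 applies to it. If $\nu(j)\propto\exp(-j^\gamma)$ with $\gamma>1$, a polynomial rate takes exactly $\lceil\gamma\rceil$ passes.

**Logistic regression models.** When the support is finite, $K$ in Theorem 3 is a constant. No query procedure with a fixed number of passes is then even uniformly consistent.

# Appendix

## A Statistical Analysis: When the Linear Predictor Is Unbounded

Condition (C4) excludes Gaussian designs. For Poisson regression it can be dropped.

**Theorem 4.** *For Poisson regression, assume (C1)–(C3) and $N\ge C$. Four applications of (2), with the transformations in Appendix H, satisfy the bound of Theorem 1(B) with probability at least $1-Cp'^{-2}$. If $k\log p'\le n^{1-\zeta}$, they also satisfy the conclusions of Theorem 1(C).*

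## B Computational Complexity

One application of (2) forms a covariance matrix and solves one linear system, as in [1]. The degree enters only the scalar transformation, and $K_N=O(\log N)$. Given the derivatives of $Z$, each value of $g_K$ or $b_K$ costs a number of operations polynomial in $K$. The function $G_K$ is a table of $K+1$ numbers.

## C Useful Lemmas

*Proof of Lemma 1.* The functions $Z(s)\log s$ and $Z(s)D(\log s,t)$ are analytic and bounded on a fixed complex neighborhood of $[e^{-B},e^B]$, uniformly in $|t|\le B$.

The Chebyshev coefficients of such a function decay geometrically [20, Theorem 8.1]. Together with (3) and $Z\ge\nu(0)$, this gives the first error bound.

By Cauchy's estimate, the $i$-th derivative of either function is at most $i!\,C^{i+1}$ on the interval. The other two error bounds follow from Taylor's theorem, (3) and $|e^\eta-e^t|\le e^B|\eta-t|$.

Finally, the absolute coefficients of $(s-e^t)^i$ sum to at most $C^i$. The same holds for the $i$-th rescaled Chebyshev polynomial, by its three-term recurrence. So all coefficients of our three polynomials are at most $C_0^K$. ∎

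**Lemma 2.** *Assume (C1)–(C3) and $N\ge C$. Let $\sigma\ge1$ and $\tilde y=f_1(x,y)+f_2(x,y)$, where the fixed functions $f_1,f_2$ satisfy*

$$\|f_1\|_{L^r}\le\sigma\sqrt r\ \ (r\ge2),\qquad\|f_2\|_{L^4}\le\sigma,\qquad|f_2|\le\sigma\sqrt{n/L}.$$

*Put $\beta=\|\mathbb E[\tilde y|x]-\eta\|_{L^2}$. With probability at least $1-p'^{-2}$, the estimate $\hat\theta=\mathrm{Elem}(\tilde y;\sigma)$ satisfies*

$$\|\hat\theta-\theta^*\|_2\le C(\beta+\sigma N^{-1/2}).$$

*If $\beta\le2\sigma\sqrt{L/n}$, then also $\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*$ and $\|\hat\theta-\theta^*\|_\infty\le2\lambda$.*

*Proof.* The variables $x_ix_j$ and $x_jf_1/\sigma$ have bounded sub-exponential norm. For integers $r\ge2$, Cauchy–Schwarz gives

$$\mathbb E|x_jf_2|^r\le(\sigma\sqrt{n/L})^{r-2}\,\sigma^2\,(\kappa\sqrt{2r})^r.$$

Let $\xi=X^\top\tilde y/n_0-\mathbb E[x\tilde y]$. By Bernstein's inequality and a union bound, with the stated probability,

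$$\|\xi\|_\infty\le C\sigma\sqrt{L/n},\qquad\max_{i,j}|(X^\top X/n_0-\Sigma)_{ij}|\le\vartheta/2.$$

Write $T$ for the thresholded matrix. As in [19], $|T_{ij}-\Sigma_{ij}|\le3\min\{|\Sigma_{ij}|,\vartheta\}$, so $|||T-\Sigma|||_\infty\le3\kappa\vartheta^{1-q}$. Since $T$ is symmetric and $N$ is large,

$$\|T^{-1}\|_{\rm op}\le|||T^{-1}|||_\infty\le2\kappa.$$

Also $\|(T-\Sigma)\theta^*\|_\infty\le C\vartheta$. For $q=0$ this follows from the row-sum bound, and for $q>0$ from the entrywise bound and $\|\theta^*\|_1\le\kappa$.

The argument of $S_\lambda$ in (2) equals $\theta^*+e+e'$, where

$$e=T^{-1}\mathbb E[x(\tilde y-\eta)],\qquad e'=T^{-1}\{\xi+(\Sigma-T)\theta^*\}.$$

We have $\|e\|_2\le C\beta$, and $\|e'\|_\infty\le\lambda/2$ for large $C_2$. Hence

$$|\hat\theta_j-\theta^*_j|\le|e_j|+2\lambda\mathbf 1\{\theta^*_j\ne0\},$$

which gives the first claim. Under the additional hypothesis, $\|e+e'\|_\infty\le\lambda$ for large $C_2$, which gives the second. ∎

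## D Proof of Theorem 1

Write $K=K_N$ and $\delta_r=\|\hat\theta_r-\theta^*\|_2$. Note that $K\to\infty$ as $N\to\infty$, and that $2^K\le N^{1/4}$.

Condition on the earlier batches. By (C4), $|\eta-\Pi\langle\hat\theta_{r-1},x\rangle|\le|\langle\theta^*-\hat\theta_{r-1},x\rangle|$. So Lemma 1 and (C2) bound the bias $\beta$ of step $r\ge2$ by $(C\sqrt K\delta_{r-1})^{K+1}$. Lemma 2, with $f_2=0$, gives

$$\delta_1\le Ce^{-c_0K}+CN^{-1/4},\qquad\delta_r\le(C\sqrt K\,\delta_{r-1})^{K+1}+CN^{-1/4}. \tag{7}$$

Put $c_1=\min\{c_0,1\}/2$ and

$$\varepsilon_r=\max\big\{\exp(-c_1K(K/4)^{r-1}),\,N^{-1/5}\big\}.$$

For large $N$ we have $K\ge4$, $\varepsilon_r\le e^{-c_1K}$, $CN^{-1/4}\le\varepsilon_r/2$ and $\delta_1\le\varepsilon_1$. If $\delta_{r-1}\le\varepsilon_{r-1}$, then $C\sqrt K\delta_{r-1}\le\varepsilon_{r-1}^{1/2}$, and

$$(C\sqrt K\delta_{r-1})^{K+1}\le\varepsilon_{r-1}^{K/2}\le\tfrac12\varepsilon_{r-1}^{K/4}\le\tfrac12\varepsilon_r.$$

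By induction $\delta_R\le\varepsilon_R$, which proves (A).

Under $(\mathrm T_R)$ we have $\sigma_j\le\exp(Cj^R)$ for all $j\ge1$, so $K\ge c(\log N)^{1/R}$. Thus $\delta_R\le N^{-\alpha}$ for a constant $\alpha>0$. Take $K'=\lceil1/(\alpha\zeta)\rceil$. The last step then has $\sigma=\sigma_{K'}\le C$ and $\beta\le CN^{-1/\zeta}$, and Lemma 2 proves (B).

In (C) we have $N\ge n^\zeta$, so $\beta\le C/n$. The second part of Lemma 2 gives all the claims. ∎

## E Proof of Theorem 2

By $(\mathrm T_{3/2})$, $K_N\ge c(\log N)^{2/3}$. In both parts,

$$\|\hat\theta_1-\theta^*\|_2\le\varepsilon:=\exp\{-c(\log N)^{2/3}\} \tag{8}$$

for a small enough $c$. In part (B) this is (7).

In part (A) we use the standard covariance bound [21, Sections 4.6–4.7]: for $m\ge p$ i.i.d. vectors with sub-Gaussian norm at most $s$, the empirical second-moment matrix has expected operator-norm error at most $Cs^2\sqrt{p/m}$. So the sample covariance of the first batch has a bounded inverse with probability tending to one. The average of $x(G_{K_N}-\eta)$ over that batch has mean squared norm at most $Ce^{-2c_0K_N}+CN^{-1/2}\log N$. Markov's inequality gives (8) with probability tending to one.

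Condition on such a $\hat\theta_1$. Write $u=\eta-t$, $D=D(\eta,t)$ and $\bar b=\mathbb E[b|x]$. Then $\|u\|_{L^r}\le\kappa\sqrt r\,\varepsilon$. Since $\log\sigma_J\le C(\log N)^{3/5}$ and $\frac23+\frac25>1$, for large $N$ we have

$$\sigma_J\varepsilon=o(1),\qquad\sigma_J=N^{o(1)},\qquad\|\bar b-D\|_{L^4}\le(C\sqrt J\varepsilon)^{J+1}\le1/N. \tag{9}$$

On $[-B,B]$, the function $A''$ is Lipschitz and bounded away from zero. Hence $\bar b$ is within $C\varepsilon$ in $L^4$ of both $A''(\eta)$ and $A''(t)$.

**(A)** Let $\mathbb P_n$ denote the average over the second batch, and put $\hat H=\mathbb P_n[bxx^\top]$. Since $A'(\eta)-A'(t)=Du$,

$$\hat H(\hat\theta_{\rm LS}-\theta^*)=\mathbb P_n[x(y-A'(\eta))]+\mathbb P_n[x(D-b)u].$$

By (9), the mean of the last term has norm at most $C/N$. Its total variance is at most $C\sigma_J^2\varepsilon^2p/n$. It is therefore $o_P(\sqrt{p/n})$.

Apply the covariance bound to $\sqrt{b_\pm}\,x$, where $b_\pm$ are the positive and negative parts of $b$. This gives $\|\hat H-\mathbb E\hat H\|_{\rm op}=O_P(\sigma_JN^{-1/2})=o_P(1)$. Moreover $\|\mathbb E\hat H-\mathcal I\|_{\rm op}\le C\varepsilon$ and $\mathcal I\succeq cI$.

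The score average is $O_P(\sqrt{p/n})$. Replacing it by the average over all $n$ observations changes it by $o_P(\sqrt{p/n})$, because the first batch has size $o(n)$. This proves the expansion, and the central limit theorem gives the limit law.

**(B)** Put $\Delta=\bar\theta-\theta^*$. As in (9), the response $g_J(y,t)$ has bias at most $1/N$. So Lemma 2 gives $\|\Delta\|_2\le C\sigma_JN^{-1/2}$. Condition on $\bar\theta$ as well.

Without the truncation of $y$, the response in (6) has conditional bias

$$\Big(1-\frac{\bar b}{A''(t)}\Big)\langle\Delta,x\rangle+\frac{(D-\bar b)u}{A''(t)}.$$

Its $L^2$ norm is at most $C\varepsilon\sigma_JN^{-1/2}+C/N\le CN^{-1/2}$. The truncation adds at most $C\sqrt{L/n}$, since $\mathbb E[y^2|x]\le C$.

Take $f_2=\min\{y,\sqrt{n/L}\}/A''(t)$, and let $f_1$ be the rest of the response. By (9),

$$\|f_1\|_{L^r}\le C\sqrt r\,\{1+\sigma_J(\varepsilon+\|\Delta\|_2)\}\le C\sqrt r.$$

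Lemma 2 applies with a constant $\sigma=C_3$ and proves (B). ∎

## F Proof of Theorem 3

Fix an integer $d\ge2$ with $\zeta(d+1)\ge8$, and put $m=K(d+1)^2$. No constant below depends on $K$.

Let $\phi$ be the standard normal density. Choose $M\ge1$ and a density $\rho$ supported on $[-M,M]$ such that $\phi/2\le\rho\le2\phi$ there, and $\rho$ has the same moments as $\phi$ through degree $d$. To obtain $\rho$, truncate $\phi$ to $[-M,M]$ and restore the lost moments by adding a polynomial of degree $d$ restricted to $[-1,1]$. This polynomial tends to zero uniformly as $M\to\infty$.

### F.1 Absorbing a shift of the linear predictor

**Lemma 3.** *Let $0<\delta\le1$ and $|\epsilon|\le1$, and let $v$ be a bounded measurable function on $[-M,M]$. There is an explicit function $v_\epsilon$ on $[-M,M]$ with $\|v_\epsilon-v\|_\infty\le|\epsilon|(C/\delta)^m\|v\|_\infty$ such that, for all integers $0\le a\le d$ and $0\le y\le K$,*

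$$\int z^ae^{y(\delta z+\epsilon)}v_\epsilon(z)\,dz=\int z^ae^{y\delta z}v(z)\,dz.$$

*Proof.* Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a polynomial. For each sign, consider the nodes $s_y=e^{\pm y\delta/m}$, $0\le y\le K$. They lie in $[1/e,e]$ and satisfy $|s_y-s_{y'}|\ge|y-y'|\delta/(em)$. Their Lagrange basis polynomials $\ell_y$ therefore obey

$$\|\ell_y\|_1\le\frac{(1+e)^K(em/\delta)^K}{y!\,(K-y)!}\le(C/\delta)^K,$$

because $y!(K-y)!\ge(K/2e)^K$.

Put $H_y=1-(1-\ell_y^{d+1})^{d+1}$. It has degree $m$ and $\|H_y\|_1\le(C/\delta)^m$. Moreover, $H_y-\mathbf 1\{y=y'\}$ has a zero of order at least $d+1$ at $s_{y'}$. Define

$$\pi^\pm(s)=\sum_{y=0}^K(e^{-y\epsilon}-1)H_y(s)=\sum_{i=0}^m\pi_i^\pm s^i.$$

Then $\|\pi^\pm\|_1\le|\epsilon|(C/\delta)^m$. For $F(z)=z^ae^{y\delta z}$,

$$\sum_i\pi_i^\pm F(z\pm i/m)=\partial_\omega^a\big[e^{\omega z}\pi^\pm(e^{\pm\omega/m})\big]_{\omega=y\delta}=(e^{-y\epsilon}-1)F(z).$$

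Let $v^-=v\mathbf 1_{[-M,0]}$ and $v^+=v\mathbf 1_{(0,M]}$, and set

$$v_\epsilon(z)=v(z)+\sum_i\pi_i^+v^-(z-i/m)+\sum_i\pi_i^-v^+(z+i/m).$$

All terms are supported in $[-M,M]$, since $M\ge1$. The previous identity gives $\int Fv_\epsilon=e^{-y\epsilon}\int Fv$. The norm bound follows from the bound on $\|\pi^\pm\|_1$. ∎

### F.2 A chain of models

Let $\delta_1$ be a small constant with $2M\delta_1\le\min\{B,1/4\}$, and let $\delta_{j+1}=\delta_j^{3m}$. For $z\in[-M,M]^{R+1}$, put

$$\eta_j=\sum_{i\le j}\delta_iz_i\in[-B,B],\qquad\rho_j=\prod_{i\le j}\rho(z_i).$$

We define functions $w_j(z_1,\dots,z_j)$ on $[-M,M]^j$, extended by zero, starting from $w_1=\rho$. Given $w_j$, fix all variables except $z_j$. Apply Lemma 3 in the variable $z_j$, with

$$v=w_je^{-A(\eta_j)},\qquad\delta=\delta_j,\qquad\epsilon=\delta_{j+1}z_{j+1},$$

and set $w_{j+1}=\rho(z_{j+1})e^{A(\eta_{j+1})}v_\epsilon$. For $a\le d$ and $y\le K$, the lemma gives

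$$\int z_j^a\big[w_{j+1}P_{\eta_{j+1}}(y)-w_j\,\rho(z_{j+1})P_{\eta_j}(y)\big]\,dz_j=0. \tag{10}$$

If $0\le w_j\le2\rho_j$ and $\delta_1$ is small enough, then

$$\Big|\frac{w_{j+1}}{\rho_{j+1}}-\frac{w_j}{\rho_j}\Big|\le C\delta_{j+1}(C/\delta_j)^m=C(C\delta_j^2)^m\le\delta_j.$$

By induction, $|w_j/\rho_j-1|\le2\delta_1\le1/4$ for all $j\le R+1$.

Let $Q_j$ be the finite measure on $(z,y)\in\mathbb R^{R+1}\times\{0,1,\dots\}$ with density

$$w_j\prod_{i>j}\phi(z_i)\;P_{\eta_j}(y)\mathbf 1\{y\le K\}.$$

Insert between $Q_j$ and $Q_{j+1}$ the measure obtained from $Q_j$ by replacing $\phi(z_{j+1})$ with $\rho(z_{j+1})$. This gives

$$Q_{j+1}-Q_j=\alpha_j+\alpha_j'. \tag{11}$$

For every value of the other variables, $\alpha_j$ annihilates polynomials of degree at most $d$ in $z_j$, by (10). The measure $\alpha_j'$ does the same in $z_{j+1}$, by the choice of $\rho$.

In particular, all the $Q_j$ have the same $z$-moments through degree two. Also $P_\eta(y>K)\le P_B(y>K)\le1/n$ for $\eta\le B$. So the moments of $w_{R+1}$ through degree two are within $C/n$ of the standard Gaussian ones.

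The Gram matrix of the monomials of degree at most two under $\rho_{R+1}$ is fixed and invertible. We can therefore make these moments exact by adding $\rho_{R+1}$ times a quadratic with coefficients $O(1/n)$. The result is a probability density $w$ with mean zero, identity covariance and $\frac12\le w/\rho_{R+1}\le2$. The probability measure $Q$ with density $wP_{\eta_{R+1}}(y)$ is within $C/n$ of $Q_{R+1}$ in total variation.

### F.3 Hiding the directions

Let $\ell=\lfloor k/(R+1)\rfloor$. By Hoeffding's inequality for random sign vectors, there is a set $U$ of at least $e^{\sqrt\ell/5}$ unit vectors in $\mathbb R^\ell$ with $|\langle u,u'\rangle|\le\ell^{-1/4}$ for $u\ne u'$. Draw $u_1,\dots,u_{R+1}$ independently and uniformly from $U$.

Build $x$ from $R+1$ blocks of length $\ell$. Block $j$ is $z_ju_j$ plus an independent standard Gaussian vector in $u_j^\perp$. The remaining coordinates are independent standard Gaussians. We keep the symbols $Q,Q_j,\alpha_j,\alpha_j'$ for the induced measures on $(x,y)$.

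Under $Q$, model (1) holds exactly, with

$$\theta^*=(\delta_1u_1,\dots,\delta_{R+1}u_{R+1},0),\qquad\Sigma=I.$$

Conditions (C1), (C3) and (C4) are immediate. Condition (C2) holds with an absolute constant, because $w\le2\rho_{R+1}$ and $\rho$ is centered with $\rho\le2\phi$. Note that $Q_j$ depends only on $u_1,\dots,u_j$.

**Lemma 4.** *Let $\alpha$ be one of the terms in (11), annihilating polynomials in $z_i$. Fix all directions except $u_i$, and fix a function $f$ with $|f|\le1$. Then $|\int f\,d\alpha|\le n^{-3/4}$ for all but $Cn^{3/2}$ values of $u_i\in U$.*

*Proof.* This is the correlation argument of [17]. Let $h_u$ be the density of $\alpha$ with respect to $\mathcal N(0,I_p)\otimes P_B$ when $u_i=u$. We have $|h_u|\le C$, since $\rho\le2\phi$ and $P_\eta\le CP_B$ for $|\eta|\le B$.

The function $h_u$ depends on block $i$ only through its inner product with $u$. Its Hermite expansion in that variable starts at degree $d+1$. Hermite polynomials of degree $r$ in the directions $u$ and $u'$ have correlation $\langle u,u'\rangle^r$. Hence, for $u\ne u'$,

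$$|\langle h_u,h_{u'}\rangle|\le C\ell^{-(d+1)/4}\le Cn^{-2}.$$

Let $V$ be the set of $u$ with $\langle f,h_u\rangle>n^{-3/4}$. By Cauchy–Schwarz,

$$|V|^2n^{-3/2}\le\Big\|\sum_{u\in V}h_u\Big\|^2\le C|V|+C|V|^2n^{-2}.$$

So $|V|\le Cn^{3/2}$. The same argument applies to $-f$. ∎

Consider the ideal run in which each query $f$ of pass $r$ is answered by $\int f\,dQ_r$. In this run the queries of pass $r$ are independent of $u_r,\dots,u_{R+1}$. Moreover,

$$Q-Q_r=(Q-Q_{R+1})+\sum_{j=r}^R(\alpha_j+\alpha_j').$$

Apply Lemma 4 to each term of the sum and take a union bound. Every ideal answer is then within $C/n+2Rn^{-3/4}\le n^{-1/2}$ of $\int f\,dQ$, except with probability

$$Cn^{3/2}\exp(k^{1/4})/|U|=o(1).$$

The output of the ideal run is independent of $u_{R+1}$. Distinct elements of $U$ are at distance at least one. So the output lies at distance less than $\delta_{R+1}/2$ from $\theta^*$ with probability at most $1/|U|$.

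Now answer each query with the ideal value when that value is admissible, and with the true expectation otherwise. With probability $1-o(1)$ this run equals the ideal run, and its error is at least

$$\delta_{R+1}/2=\tfrac12\delta_1^{(3m)^R}\ge\exp(-CK^R).$$

By averaging, some fixed choice of directions has this property with probability at least $0.9$. ∎

## G Proof of Corollary 1

*(2 implies 1.)* Take $N=\sqrt n$ and $K=K_N$, so that $\sigma_K\le n^{1/8}$. Query the entries of $\Sigma$ in the first pass. In pass $r$, query the coordinates of $\mathbb E[x\tilde y]$, with $\tilde y$ as in (4), and solve the resulting linear system without thresholding.

To make the queries bounded, clip the coordinates of $x$ at $\log n$ and rescale. By (C2), the clipping error is smaller than any power of $n$. The error after a pass with bias $\beta$ is thus at most

$$C\beta+C\big(\sigma_K\sqrt p\log n+p\log^2n\big)/\sqrt n\le C\beta+N^{-1/4}.$$

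So (7) holds. For any $\nu$ with full support, the induction in Appendix D gives

$$\|\hat\theta_R-\theta^*\|_2\le\exp(-cK_N^R)+N^{-1/5}. \tag{12}$$

Under $(\mathrm T_R)$ this is at most $n^{-c}$. The procedure uses at most $p^2+Rp$ queries.

*(1 implies 2.)* Suppose $(\mathrm T_R)$ fails. If the support is finite, Theorem 3 applies with constant $K$ and contradicts statement 1.

Otherwise, unimodality implies that $\nu$ has full support and is eventually non-increasing. There is then a sequence $j\to\infty$ along which $j^R=o(\log(1/\nu(j)))$. Choose $c>0$ with $(1-c)B'>B$. For large $j$ and $i>j$,

$$\nu(i)\le\nu(j)^c\,(Ce^{-B'i})^{1-c}.$$

Summing over $i>j$ gives $P_B(y>j)\le C\nu(j)^c$. Apply Theorem 3 with $K=j$ and $n=\lfloor\nu(j)^{-c}/C\rfloor$. Then $K^R=o(\log n)$, so the error is at least $n^{-o(1)}$ along this sequence, in a model with $\Sigma=I$. This contradicts statement 1. ∎

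## H Proof of Theorem 4

Here $y$ given $x$ is Poisson with mean $\mu=e^\eta$. Each response $\tilde y$ below satisfies $\|\tilde y\|_{L^4}\le\sigma$. We clip it at $\pm\sigma\sqrt{n/L}$ and apply Lemma 2 with $f_1=0$. Clipping increases $\beta$ by at most

$$\|\tilde y\|_{L^4}^2\big/\big(\sigma\sqrt{n/L}\big)\le\sigma\sqrt{L/n}.$$

Write $\delta_r$ for the $\ell_2$ error after step $r$.

**First step.** Let $K=\lfloor(\log N)/4\rfloor$, $\varrho=1-K^{-1/2}$ and $a_j=\varrho^{j+1}/(j+1)$. With $\gamma_E$ denoting Euler's constant, use

$$\tilde y=\sum_{i=1}^y\frac1i-\gamma_E-(-1)^y\sum_{j=0}^{K-1}a_j\binom jy.$$

The first two terms have conditional mean

$$\int_0^1\frac{1-e^{-\mu s}}s\,ds-\gamma_E=\eta+\int_1^\infty\frac{e^{-\mu s}}s\,ds.$$

Also $\mathbb E_\eta[(-1)^y\binom jy]=e^{-\mu}\mathcal L_j(\mu)$, where $\mathcal L_j$ is the Laguerre polynomial. We use two classical facts [22]:

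$$\sum_j\omega^j\mathcal L_j(\mu)=\frac{e^{-\mu\omega/(1-\omega)}}{1-\omega}\quad(|\omega|<1),\qquad|\mathcal L_j(\mu)|\le e^{\mu/2}\quad(\mu\ge0).$$

Integrating the first over $[0,\varrho]$ gives $e^{-\mu}\sum_{j\ge0}a_j\mathcal L_j(\mu)=\int_1^{\sqrt K}e^{-\mu s}\,ds/s$. Hence

$$|\mathbb E_\eta\tilde y-\eta|\le\int_{\sqrt K}^\infty\frac{e^{-\mu s}}s\,ds+\sum_{j\ge K}a_j\le\frac{e^{-\eta}+1}{\sqrt K}.$$

Since $\eta$ is sub-Gaussian, this has $L^2$ norm at most $C/\sqrt K$. Also $|\tilde y|\le y+1+2^K$, so we may take $\sigma=N^{1/4}$. Lemma 2 gives $\delta_1\le C/\sqrt{\log N}$.

**Later steps.** Suppose the current estimate $\hat\theta$ has error $\delta\le1$. Put $t=\langle\hat\theta,x\rangle$ and $u=\eta-t$. With $(y)_i$ the falling factorial, and for a degree $K$ chosen below, use

$$\tilde y=t+\sum_{j=1}^K\frac{(-1)^{j-1}}j\,\chi_j,\qquad \chi_j=\sum_{i=0}^j\binom ji(-1)^{j-i}(y)_i\,e^{-it}.$$

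Since $\mathbb E[\chi_j|x]=(e^u-1)^j$, differentiation in $u$ shows that

$$\eta-\mathbb E[\tilde y|x]=\int_0^u(1-e^v)^K\,dv.$$

This is at most $|u|^{K+1}e^{K|u|}$ in absolute value. When $K\delta\le C$, Cauchy–Schwarz and (C2) bound its $L^2$ norm by $(C\sqrt K\delta)^{K+1}$.

Next, $|\chi_j|\le(1+ye^{-t})^j$ and $\mathbb E[y^r|x]\le(\mu+r)^r$. As $t$ and $u$ are sub-Gaussian,

$$\|\tilde y\|_{L^4}\le C+K\,\big\|1+e^u+4Ke^{-t}\big\|_{L^{4K}}^K\le e^{CK^2}.$$

In steps two and three, take $K=\lfloor c\sqrt{\log N}\rfloor$ with $c$ small enough that $\sigma=N^{1/4}$ is admissible. Then $K\delta_1\le C$ and $\sqrt K\delta_1\to0$. For large $N$, Lemma 2 gives $\delta_2\le e^{-K}$, and then

$$\delta_3\le e^{-K^2/2}+CN^{-1/4}\le N^{-\alpha}$$

for a constant $\alpha>0$.

In step four, take the constant degree $\lceil1/(\alpha\zeta)\rceil$ and a constant $\sigma$. Then $\beta\le CN^{-1/\zeta}+\sigma\sqrt{L/n}$, and the first part of Lemma 2 gives the $\ell_2$ bound. If $N\ge n^\zeta$, then $\beta\le2\sigma\sqrt{L/n}$, and the second part gives the remaining claims. ∎
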